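\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{An order barrier for random eigenvalues\\ from a stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the eigenvalues of Pacheco's $n\times n$ random matrix converge to those of the Dirichlet Schr\"odinger operator with white noise potential. For each fixed $k$, the Kolmogorov distance between the laws of the $k$-th eigenvalues is asymptotic to a positive multiple of $n^{-2}$. This order cannot be improved by replacing the Gaussian variables with other i.i.d.\ variables of bounded seventh moment, even if their law depends on $n$. For all such variables we find the distance, up to constant factors, in terms of the first five moments. No smoothness of the law is needed: random signs give the order $n^{-1}$, and a three-valued law attains $n^{-2}$. A shifted Numerov matrix, which lies outside this class, has error $O(n^{-9/4})$.
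\end{abstract}

{\bf 2020 Mathematics Subject Classification: 15B52, 47B80, 60F05, 65L15}
\\

\textbf{Keywords:} Random Schr\"odinger operator, white noise, random matrix, Berry--Esseen bound, order barrier.

\section{A discretized stochastic heat model}

To the stochastic heat equation $\partial_t u=\beta\,\partial_x^2u+uw'$ on $[0,1]$, with $\beta>0$ and Dirichlet conditions, one associates the random operator
$$L=\beta\frac{d^2}{dx^2}+b',$$
where $b'$ is a spatial white noise. Pacheco \cite{Pacheco1} approximated $L$ by the $n\times n$ tridiagonal matrix $A_n$ with entries
$$A_n(j,j)=\sqrt{n+1}\,\xi_j-2\beta(n+1)^2,\qquad A_n(j,j\pm1)=\beta(n+1)^2,$$
where the $\xi_j$ are independent standard normal variables. The main theorem of \cite{Pacheco2} says that the $k$-th eigenvalue of $A_n$ converges in distribution to the $k$-th eigenvalue of $L$. It gives no rate.

In this paper we find the rate and show that other choices of the $\xi_j$ do not improve it. Fix $k$, $\beta$ and $\kappa$, and let the $\xi_j$ be independent copies of any variable $\xi$ with $\E|\xi|^7\le\kappa$. Theorem \ref{Main} says that, for large $n$, the Kolmogorov distance between the laws of the two $k$-th eigenvalues lies between constant multiples of
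\begin{equation}\label{order}
\min\left\{1,\ \sqrt n\,|\E\xi|+|\E\xi^2-1|+\frac{|\E\xi^3|}{n^{1/2}}+\frac{|\E\xi^4-3|}{n}+\frac{|\E\xi^5|}{n^{3/2}}+\frac1{n^2}\right\}.
\end{equation}
The constants do not depend on the law of $\xi$, so that law may vary with $n$.

Each half of this statement has an obstacle. For the lower bound, any of the first six moments can be tuned to produce a term of order $n^{-2}$, and a combination of these terms might cancel the error due to the mesh. In the extreme tail, the third moment does cancel it to leading order. We compute all the terms explicitly and prove that they are linearly independent. For the upper bound, recall that a sum of i.i.d.\ lattice variables cannot converge faster than $n^{-1/2}$, however many moments are matched. An eigenvalue escapes this because of the Dirichlet condition: the $j$-th variable from the boundary acts with a weight of order $(j/n)^2$, and these small weights smooth the law.

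Let us mention earlier work. Convergence of tridiagonal matrices to random operators was developed by Ram\'irez, Rider and Vir\'ag \cite{RRV}. For the present model, Han \cite{Han} proved convergence for a large class of non-Gaussian entries, without a rate. Kwak \cite{Kwak} found sharp almost sure rates for approximations of the stochastic Airy operator and its relatives. Those concern the Hilbert--Schmidt distance between resolvents under a coupling, which is a different quantity. We know of no earlier rate, upper or lower, for the Kolmogorov distance in (\ref{order}).

Our method starts from the weak error expansions of Talay and Tubaro \cite{TT} and Bally and Talay \cite{BT}. Versions for discontinuous test functions and non-Gaussian noise, such as that of Bally and Rey \cite{BR}, require the noise to have an absolutely continuous component. That unequal weights can remove lattice effects from sums was shown by Klartag and Sodin \cite{KS}. Other borrowed tools are credited where they are used.

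\subsection{Operators and phases}

It is convenient to absorb $\beta$ into the length of the interval.

\begin{definition}
Let $T>0$, $N=n+1$ and $h=T/N$. Let $H=-d^2/dx^2+B'$, with $B$ a Brownian motion, be the operator defined by the form
$$\int_0^T(u')^2dx-2\int_0^Tuu'B\,dx,\qquad u\in H_0^1(0,T).$$
Let $(D_nu)_j=h^{-2}(2u_j-u_{j-1}-u_{j+1})$ for $1\le j\le n$, with $u_0=u_N=0$, and put
$$H_n=D_n+h^{-1/2}\diag(\xi_1,\dots,\xi_n).$$
The $k$-th smallest eigenvalues of $H$ and $H_n$ are denoted by $\lambda_k$ and $\lambda_k^{(n)}$. Their distribution functions are $F(\lambda,T)$ and $F_n(\lambda)$.
\end{definition}

For $T=\beta^{-2/3}$, the matrix $-\beta^{-1/3}H_n$ is $A_n$ with $\xi_j$ replaced by $-\xi_j$. By Brownian scaling, the spectrum of $-\beta^{-1/3}H$ has the law of that of $L$. So it suffices to study $H_n$ and $H$. We use the following result, whose matrix version is Sturm's oscillation theorem.

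\begin{theorem}\label{Osc}\textbf{(Fukushima and Nakao \cite{FN}.)}
Almost surely $H$ is bounded below and has discrete spectrum, given by the min-max formula. Moreover, $\lambda_k\le\lambda$ if and only if the solution $u$ of
\begin{equation}\label{sde}
du=p\,dt,\qquad dp=u\,(dB-\lambda\,dt),\qquad (u,p)(0)=(0,1),
\end{equation}
has at least $k$ zeros in $(0,T]$.
\end{theorem}

Throughout, $k$, $T$ and $\kappa$ are fixed, and the $\xi_j$ are i.i.d.\ with $\E|\xi|^7\le\kappa$. Constants $c,C>0$ depend only on $k,T,\kappa$ and their subscripts. With $\gamma$ standard normal, put
\begin{equation}\label{delta}
\delta_m=h^{m/2-1}(\E\xi^m-\E\gamma^m)\quad(1\le m\le6),\qquad \Delta=h^2+\sum_{m=1}^5|\delta_m|.
\end{equation}
Then $|\delta_6|\le Ch^2$, and $\min\{1,\Delta\}$ is comparable to (\ref{order}).

Add one more independent copy $\xi_N$, and let $X_j=\sqrt h\,\xi_j1_{\{\sqrt h|\xi_j|\le1\}}$. The moment bound gives
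\begin{equation}\label{mom}
|X_j|\le1,\quad \E|X_j|^7\le\kappa h^{7/2},\quad |\E X_j^m-h^{m/2}\E\gamma^m-h\delta_m|\le\kappa h^{7/2}\quad(m\le6).
\end{equation}
The eigenvalue equation of $D_n+h^{-1}\diag(X_j)$ is the recursion
\begin{equation}\label{rec}
u_j=u_{j-1}+hp_{j-1},\qquad p_j=p_{j-1}+(X_j-h\lambda)u_j,\qquad (u_0,p_0)=(0,1).
\end{equation}

The phase of $(u,p)$ is the angle $\theta\in\R$, followed continuously, with $\tan\theta=u/p$. Consider the vector fields
$$P=\cos^2\theta\,\partial_\theta,\qquad Q=-\sin^2\theta\,\partial_\theta,\qquad J=-\sin\theta\cos\theta\,\partial_\theta .$$
In the variable $z=\cot\theta$ they are $P=-z^2\partial_z$, $Q=\partial_z$ and $J=z\partial_z$, and we compute commutators in this form. Note that $Q$ and $J$ vanish on $\pi\mathbb Z$.

The phase $\theta_j$ of (\ref{rec}) starts at $0$. At step $j$ it follows $P$ for time $h$, and then $Q$ for time $X_j-h\lambda$. The phase $\Theta_t$ of (\ref{sde}) is the diffusion started at $0$ with generator
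$$\cL=P+K,\qquad K=\tfrac12Q^2-\lambda Q .$$
Both phases cross $\pi\mathbb Z$ only upwards, at the zeros of $u$ (linearly interpolated in the discrete case). The truncation changes the matrix with probability at most $n\kappa h^{7/2}$. Hence
\begin{equation}\label{phase}
F(\lambda,T)=\PP(\Theta_T\ge k\pi),\qquad |F_n(\lambda)-\PP(\theta_N\ge k\pi)|\le Ch^{5/2}.
\end{equation}

Let $Y_j=X_1+\dots+X_j$. Write $Y^*$ for $\max_{j\le N}|Y_j|$ in the discrete case and for $\max_{t\le T}|B_t|$ in the continuous case. Put $\Lambda=1+Y^*+\sqrt{|\lambda|}$.

\begin{lemma}\label{Bounds}
Suppose $\Delta\le1$. The following hold in both cases, for all $\alpha>0$ and integers $s\ge1$.
\begin{enumerate}
\item[(a)] $\E e^{\alpha Y^*}\le C_\alpha$.
\item[(b)] The transfer matrix over any subinterval has norm at most $e^{C\Lambda}$. The map it induces on phases is increasing, and its $s$-th derivative is bounded by $e^{C_s\Lambda}$.
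\item[(c)] $\PP(\theta_N\ge k\pi)$ (for $n\ge k$) and $F(\lambda,T)$ differ from $1_{\{\lambda>0\}}$ by at most $C_\alpha e^{-\alpha\sqrt{|\lambda|}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the discrete case; the continuous one is the same with integrals in place of sums. By (\ref{mom}), $|\E X_j|+\E X_j^2\le Ch$, so $\E e^{\pm\alpha X_j}\le e^{C_\alpha h}$. Doob's inequality gives (a).

For (b), put $v_j=p_j-Y_ju_j$. Then
$$u_j-u_{j-1}=h(v_{j-1}+Y_{j-1}u_{j-1}),\qquad v_j-v_{j-1}=-Y_{j-1}(u_j-u_{j-1})-h\lambda u_j .$$
So $\Lambda|u_j|+|v_j|$ grows by a factor at most $1+3h\Lambda+h^2\Lambda^2\le e^{3h\Lambda}$ at each step, which bounds the transfer matrices. Such a matrix $M$ has determinant one. Its phase map therefore has derivative $|M(\sin\theta,\cos\theta)^\top|^{-2}\le\|M\|^2$, and the higher derivatives are also polynomially bounded in $\|M\|$.

For (c), summation by parts gives $h^{-1}|\sum X_ju_j^2|\le2Y^*\langle D_nu,u\rangle^{1/2}|u|$. Let $d_k=4h^{-2}\sin^2(k\pi/2N)\le(k\pi/T)^2$ be the $k$-th eigenvalue of $D_n$. By the min-max formula, the $k$-th eigenvalue $\tilde\lambda$ of $D_n+h^{-1}\diag(X_j)$ satisfies
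\begin{equation}\label{form}
|\tilde\lambda-d_k|\le\epsilon d_k+(Y^*)^2/\epsilon\qquad(0<\epsilon\le1).
\end{equation}
This holds for arbitrary real $X_j$. Take $\epsilon=1$ and apply (a).
\end{proof}

\subsection{Weak error}

Let $S_t=e^{t\cL}$. Let $C_b^\infty$ be the space of functions on $\R$ that are bounded together with all their derivatives. For a differential operator $Z$ and $g\in C_b^\infty$, define
$$I[Z]g=\int_0^T(S_tZS_{T-t}g)(0)\,dt .$$
Put $U_\pm=1\pm hK/2+h^2K^2/8$ and
$$\cA=\sum_{m=1}^6\frac{\delta_m}{m!}Q^m-\frac{h^2}{12}Q(Q-\lambda)^2+\frac{h^2}{12}[\cL,[P,K]].$$

\begin{lemma}\label{Smooth}
There is an integer $s_0\ge1$ such that, for $\Delta\le1$, $\lambda\in\R$ and $g\in C_b^\infty$,
$$\big|\E g(\theta_N)-(S_TU_+g)(0)-I[\cA]g\big|\le C\Delta^{5/4}e^{C\sqrt{|\lambda|}}\|g\|_{C^{s_0}}.$$
\end{lemma}

\begin{proof}
Say that an operator $E$ is $\cO(a)$ if for each $s$ there are $s'$ and $C_s$ with
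$$\|Eg\|_{C^s}\le C_s\,a\,e^{C_s\sqrt{|\lambda|}}\|g\|_{C^{s'}} .$$
These bounds multiply under composition. The transition operator of $(\theta_j)$ is $\Pi=e^{hP}\,\E e^{(X_1-h\lambda)Q}$. By Lemma \ref{Bounds}, $\Pi^j$ and $S_t$ are $\cO(1)$, uniformly for $j\le N$ and $t\le T$. So are $e^{tP}$ and $e^{tK}=\E e^{(\sqrt t\gamma-t\lambda)Q}$. Thus each of $e^{hP}$, $e^{hK}$ and $S_h$ equals its cubic Taylor polynomial in $h$ up to $\cO(h^4)$.

We use the formal identity for symmetric splitting \cite[Chapter III]{HLW},
$$e^{hK/2}e^{hP}e^{hK/2}=\exp\Big(h\cL+\frac{h^3}{12}[P,[P,K]]-\frac{h^3}{24}[K,[K,P]]+O(h^5)\Big).$$
As in Takahashi and Imada \cite{TI}, we write $[P,[P,K]]=[\cL,[P,K]]+[K,[K,P]]$. For a polynomial $\psi$ we have $[\psi(\partial_z),[\psi(\partial_z),z^2]]=2\psi'(\partial_z)^2$, so $[K,[K,P]]=-2Q(Q-\lambda)^2$. Multiplying the identity on the left by $e^{-hK/2}$ and comparing terms up to $h^3$, we get
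$$e^{hP}e^{hK}U_-=U_-\Big(S_h-\frac{h^3}{12}Q(Q-\lambda)^2+\frac{h^3}{12}[\cL,[P,K]]\Big)+\cO(h^4).$$
The cubic term of $e^{-hK/2}$ can be omitted because it contributes equally to both sides.

Next expand $e^{xQ}$ to order six in $x$. By (\ref{mom}),
$$\Pi-e^{hP}e^{hK}=h\sum_{m=1}^6\frac{\delta_m}{m!}Q^m+\cO(h^2\Delta+h^{7/2}).$$
Since $h^2\le\Delta$, it follows that $\Pi U_--U_-S_h=hU_-\cA+\cO(h\Delta^{5/4})$, where $\cA=\cO(\Delta)$. Insert this in
$$\Pi^jU_--U_-S_{jh}=\sum_{i<j}\Pi^i(\Pi U_--U_-S_h)S_{(j-1-i)h}.$$
We obtain first $\Pi^jU_-=U_-S_{jh}+\cO(\Delta)$. Using this on the right side and passing from a Riemann sum to an integral, we then obtain
$$\Pi^NU_-=U_-\Big(S_T+\int_0^TS_t\cA S_{T-t}\,dt\Big)+\cO(\Delta^{5/4}).$$
Apply both sides to $U_+g$ and evaluate at $0$. The lemma follows because $U_-U_+=1+h^4K^4/64$ and $(U_-f)(0)=f(0)$ for every smooth $f$.
\end{proof}

\subsection{Correction terms}

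We want to take $g=\chi:=1_{[k\pi,\infty)}$ in Lemma \ref{Smooth}. We first give a meaning to the resulting terms and compute them.

\begin{lemma}\label{Density}
Let $Z$ be a fixed noncommutative polynomial in $P,Q,J$, with coefficients polynomial in $\lambda$. Each of the functionals $g\mapsto(S_TZg)(0)$ and $g\mapsto I[Z]g$ can be written as $\E[g(\Theta_T)\mathcal W]=\int g\varrho\,d\theta$, where $\varrho$ is smooth and, for every $s\ge0$,
$$\|\mathcal W\|_{L^2(\PP)}+\|\varrho^{(s)}\|_{L^1}+\|\varrho^{(s)}\|_{L^\infty}\le C_{s,Z}\,e^{C_{s,Z}\sqrt{|\lambda|}}.$$
The constants are locally uniform in $T>0$.
\end{lemma}

\begin{proof}
Let $R_t^2=u(t)^2+p(t)^2$. By the Markov property and the formula for the derivative of a phase map, $(S_tZS_{T-t}g)(0)$ is a finite sum of terms $\E[g^{(i)}(\Theta_T)V]$. Here $V$ is a polynomial in $\lambda$, $R_t^{-2}$, $R_T^{-2}$ and the entries of the transfer matrices over $[0,t]$ and $[t,T]$. The case $t=T$ is the first functional.

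A Malliavin derivative of order $s$ of a transfer matrix is a product of $s+1$ transfer matrices and $s$ copies of $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. The Malliavin derivative of the phase is $\mathsf D_t\Theta_T=-u(t)^2/R_T^2$. By Lemma \ref{Bounds}, $V$, $\mathsf D\Theta_T$ and their derivatives of any fixed order are bounded by $e^{C\Lambda}$, with $C$ depending on $Z$ and the order.

The proof of that lemma also shows that $u$ and $v=p-Bu$ have Lipschitz constant at most $e^{C\Lambda}$. Hence $u'=v+Bu\ge1/2$ on an initial interval of length $e^{-C\Lambda}$, and
$$\|\mathsf D\Theta_T\|^2=R_T^{-4}\int_0^Tu^4\,dt\ge e^{-C\Lambda}.$$

Now apply Malliavin's integration by parts formula \cite[Proposition 2.1.4]{Nualart}. It gives $\E[g^{(j)}(\Theta_T)V]=\E[g(\Theta_T)\mathcal W_j]$ for every $j$, where $\|\mathcal W_j\|_{L^2}$ is bounded by a polynomial in finitely many Sobolev norms of $V$ and $\mathsf D\Theta_T$ and negative moments of $\|\mathsf D\Theta_T\|$. By Lemma \ref{Bounds}(a) this bound has the asserted form. Thus the functional, and each of its distributional derivatives, is a finite measure with such a bound. The estimates on $\varrho$ follow.
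\end{proof}

These functionals therefore extend to bounded measurable $g$. If smooth increasing steps converge to $\chi$, their values converge locally uniformly in $(\lambda,T)$. We write $\langle Z\rangle=I[Z]\chi$ and define
$$G_m=\langle Q^m\rangle,\qquad G_*=-\tfrac1{12}\big(G_3-2\lambda G_2+\lambda^2G_1\big).$$
The next lemma expresses these functions through $F$ alone. Its proof follows the hypervirial method of quantum mechanics \cite{Hirschfelder}.

\begin{lemma}\label{Terms}
The functions $F$, $\partial_\lambda F$ and $G_m$ have continuous $T$-derivatives of all orders, and $|G_m|\le C_{m,\alpha}e^{-\alpha\sqrt{|\lambda|}}$ for $m\ge1$ and $\alpha>0$. We have
\begin{align}
&G_1=-\partial_\lambda F,\qquad 3G_2=4\lambda G_1+2T\partial_TF,\label{G2}\\
&(2m+1)G_{m+1}=4m\lambda G_m+2(2m-1)\partial_TG_{m-1}+m(m-1)(m-2)G_{m-2}\label{Gm}
\end{align}
for $m\ge2$, and
\begin{equation}\label{Gstar}
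G_*=\frac1{180}\big(7\lambda^2\partial_\lambda F+4\lambda T\partial_TF+18\,\partial_T\partial_\lambda F\big).
\end{equation}
Finally,
\begin{equation}\label{value}
(S_TU_+\chi)(0)+\langle\cA\rangle=F+\sum_{m=1}^6\frac{\delta_m}{m!}G_m+h^2G_* .
\end{equation}
\end{lemma}

\begin{proof}
For smooth $g$ we have $\partial_\lambda(S_Tg)(0)=-I[Q]g$, $\partial_T(S_TZg)(0)=(S_T\cL Zg)(0)$ and
\begin{equation}\label{dT}
\partial_TI[Z]g=(S_TZg)(0)+I[Z\cL]g=(ZS_Tg)(0)+I[\cL Z]g .
\end{equation}
Letting $g\to\chi$ gives the regularity statement and $G_1=-\partial_\lambda F$. Since $I[Q^m]1=0$, the corresponding weight $\mathcal W$ has mean zero. So $|G_m|\le\|\mathcal W\|_{L^2}\min\{F,1-F\}^{1/2}$, and Lemma \ref{Bounds}(c) gives the decay.

Let $\cB$ be the span of the nonempty products of $Q$ and $J$. If $Z\in\cB$, then $(Zf)(0)=0$ for smooth $f$. Also $(S_TZ\chi)(0)=0$, because $Q\chi=J\chi=0$ as distributions and $\Theta_T$ has a smooth density. Hence (\ref{dT}) gives
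\begin{equation}\label{virial}
\langle\cL Z\rangle=\langle Z\cL\rangle=\partial_T\langle Z\rangle\qquad(Z\in\cB).
\end{equation}
Both $U_+-1$ and $[P,K]=2JQ+Q-2\lambda J$ lie in $\cB$, which proves (\ref{value}).

Using $J^2=J-PQ$ and $P=\cL-K$, we compute, for $i\ge0$,
\begin{align*}
[\cL,Q^{i+1}]&=(i+1)(2JQ^i+iQ^i),\\
[\cL,JQ^i]&=Q^{i+2}-\lambda Q^{i+1}-(2i+1)PQ^i+i(i+1)JQ^{i-1}\\
&=(i+\tfrac32)Q^{i+2}-(2i+2)\lambda Q^{i+1}-(2i+1)\cL Q^i+i(i+1)JQ^{i-1},
\end{align*}
where the last term is absent if $i=0$. By (\ref{virial}), $\langle\cdot\rangle$ vanishes on both commutators. The first gives $\langle JQ^i\rangle=-iG_i/2$. The second gives (\ref{G2}) for $i=0$, since $\langle\cL\rangle=T\partial_TF$, and it gives (\ref{Gm}) for $i=m-1$. In particular,
\begin{equation}\label{G3}
G_3=\tfrac{32}{15}\lambda^2G_1+\tfrac{16}{15}\lambda T\partial_TF+\tfrac65\partial_TG_1 .
\end{equation}
Substituting (\ref{G2}) and (\ref{G3}) in the definition of $G_*$ gives (\ref{Gstar}).
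\end{proof}

\subsection{Rate of convergence of eigenvalues}

Write $d(X,Y)=\sup_x|\PP(X\le x)-\PP(Y\le x)|$ for the Kolmogorov distance. Our main theorem also allows the matrix to be multiplied by a number $b$, which amounts to tuning its off-diagonal entries.

\begin{theorem}\label{Main}
Fix $k,T,\kappa$. There are $c,C>0$ and $n_0$ such that, for all $n\ge n_0$, all $b\in[1/2,2]$ and all i.i.d.\ $\xi_j$ with $\E|\xi|^7\le\kappa$,
$$c\min\{1,\Delta+|b-1|\}\le d\big(b\lambda_k^{(n)},\lambda_k\big)\le C\min\{1,\Delta+|b-1|\},$$
with $\Delta$ as in (\ref{delta}). In particular, the distance is always at least a positive constant times $n^{-2}$.
\end{theorem}

It rests on the following expansion.

\begin{theorem}\label{Expansion}
Fix $k,T,\kappa$. For all $n\ge k$ and all i.i.d.\ $\xi_j$ with $\E|\xi|^7\le\kappa$,
$$\sup_{\lambda\in\R}\Big|F_n-F-\sum_{m=1}^6\frac{\delta_m}{m!}G_m-h^2G_*\Big|\le C\Delta^{7/6}.$$
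\end{theorem}

\begin{corollary}
Fix $k$ and $T$.
\begin{enumerate}
\item[(a)] For standard normal $\xi_j$, we have $F_n=F+h^2G_*+O(n^{-7/3})$ uniformly in $\lambda$, and
$$n^2d(\lambda_k^{(n)},\lambda_k)\to T^2\sup_\lambda|G_*|>0 .$$
No coupling achieves $\E|\lambda_k^{(n)}-\lambda_k|=o(n^{-2})$.
\item[(b)] If $\xi=\pm1$ with equal probabilities, the distance has exact order $n^{-1}$.
\item[(c)] If $\xi=-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$, it has exact order $n^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) all $\delta_m$ vanish, and $G_*\not\equiv0$ by the lower bound in Theorem \ref{Main}. Every coupling satisfies $\E|\lambda_k^{(n)}-\lambda_k|\ge\int|F_n-F|\,d\lambda$, so Fatou's lemma gives the last claim. In (b), $\Delta=2h+h^2$. In (c), $\Delta=h^2$.
\end{proof}

To prove Theorem \ref{Expansion} we must show that the law of $\theta_N$ does not oscillate near $k\pi$ on small scales. This is where the boundary replaces a smoothness assumption on $\xi$.

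\begin{lemma}\label{Layer}
Let $M\ge1$, $\Delta^{6/5}\le r\le1/2$ and $\sqrt{|\lambda|}\le\log(1/r)$. Let $\psi$ be continuous and supported in $[k\pi-3r,k\pi+3r]$, with
$$|\hat\psi(t)|\le r\min\{|rt|,|rt|^{-1}\}^{M+1}.$$
Then $|\E\psi(\theta_N)|\le C_Mr^{M/1000}$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $M$. Since $\|\psi\|_\infty\le C$, we may assume that $r$, and hence $\Delta$, is small. Then $\mathrm{Var}\,X_j\ge h/2$. Note that $h\le r^{5/12}$. Put
$$q=\lfloor r^{0.398}/h\rfloor,\qquad \ell=qh .$$
As $5/12>0.398$, the integer $q$ is large and $\ell$ is comparable to $r^{0.398}$. We condition on $\theta_{N-q}$, and relabel the last $q$ variables as $X=(X_1,\dots,X_q)$. For $x\in\mathbb C^q$, let $\|x\|_*=\max_j|x_1+\dots+x_j|$. By Lemma \ref{Bounds}(a), the event $\Omega=\{\|X\|_*\le r^{-0.001}\}$ fails with probability smaller than any power of $r$.

\emph{Step 1: localization.} Run the recursion (\ref{rec}) for $q$ steps from $(y,1)$, where $-2\ell\le y\le-\ell/2$, with $X$ replaced by $x\in\mathbb C^q$. If $\|x\|_*\le1/(100\ell)$, we claim that
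\begin{equation}\label{near}
|p_j-1|\le1/10,\qquad |u_j-y-jh|\le\ell/10\qquad(0\le j\le q).
\end{equation}
Indeed, the first bound for indices below $j$ gives the second for indices up to $j$. Summation by parts then gives
$$|p_j-1|=\Big|\sum_{i=1}^j(x_i-h\lambda)u_i\Big|\le5\ell\|x\|_*+3|\lambda|\ell^2\le1/10 .$$
So $f(x)=\arctan(u_q/p_q)$ is analytic and bounded by $C\ell$ on this domain. If $\theta_{N-q}=k\pi+\arctan y$, then $\theta_N=k\pi+f(X)$ on $\Omega$.

By (\ref{near}), on $\Omega$ we have $f(X)\le-c\ell$ for $y=-2\ell$ and $f(X)\ge c\ell$ for $y=-\ell/2$. Now $c\ell>3r$, and $\theta_N$ increases with $\theta_{N-q}$. Therefore $\psi(\theta_N)=0$ on $\Omega$ unless $\theta_{N-q}=k\pi+\arctan y$ with $y\in[-2\ell,-\ell/2]$. We fix such a $y$; the expectations below are conditional on it.

\emph{Step 2: polynomial approximation.} Expand $f=\sum_if_i$ in homogeneous polynomials. Cauchy's estimate on complex lines gives
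$$|f_i(x)|\le C\ell\,(100\ell\|x\|_*)^i .$$
Fix an integer $d\ge\max\{M,2\}$. Every monomial of degree at most $d$ has coefficient at most $1$ in absolute value. This follows from Cauchy's estimate on the unit polydisc in its own variables, the others being set to zero.

Let $V=f_2+\dots+f_d$, and suppose that
\begin{equation}\label{freq}
r^{-0.999}\le|t|\le r^{-1.001}.
\end{equation}
On $\Omega$ we have $|tV(X)|\le C|t|\ell^3r^{-0.002}\le Cr^{0.19}$ and $|t|\sum_{i>d}|f_i(X)|\le Cr^{d/10}$. Hence, on $\Omega$,
\begin{equation}\label{poly}
e^{\mathrm it\theta_N}=e^{\mathrm it(k\pi+f_0+f_1(X))}\,\mathcal P(X)+O(r^{d/10}),\qquad \mathcal P=\sum_{i<d}\frac{(\mathrm itV)^i}{i!}.
\end{equation}
The polynomial $\mathcal P$ has degree at most $d^2$ and coefficients bounded by $C|t|^d$. Among monomials of bounded degree, at most $Cq^s$ involve exactly $s$ variables. Since $|\E X_j^m|\le Ch$ for all $m\ge1$ and $qh\le1$, we get $\E|\mathcal P(X)|^2\le C|t|^{2d}$. By the Cauchy--Schwarz inequality we may thus take expectations in (\ref{poly}) without restricting to $\Omega$, keeping the error $O(r^{d/10})$.

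\emph{Step 3: oscillation.} Conservation of the Wronskian gives $f_1(x)=-\sum c_jx_j$, where $c_j=u_j^2/(u_q^2+p_q^2)$ is evaluated at $x=0$. By (\ref{near}), $c_j\le C\ell^2$ for all $j$, and $c_j\ge c\ell^2$ for $j\le q/4$. Moreover,
$$|t|c_j\sqrt h\le Cr^{-1.001+0.796+5/24}\le Cr^{0.003}.$$
The variable $X_j/\sqrt h$ has variance at least $1/2$ and bounded third absolute moment. Therefore $|\E e^{-\mathrm itc_jX_j}|\le\exp(-t^2c_j^2h/8)$.

The expectation of $e^{\mathrm itf_1(X)}$ times a monomial of $\mathcal P$ is a product over the variables. Each variable occurring in the monomial contributes a factor
$$|\E X_j^me^{-\mathrm itc_jX_j}|\le|\E X_j|+(1+|t|c_j)\E X_j^2\le Ch|t| .$$
At most $d^2$ variables occur. The others together contribute at most $\exp(-ct^2\ell^5)\le\exp(-cr^{-0.008})$. Summing over the monomials as in Step 2,
$$\big|\E e^{\mathrm itf_1(X)}\mathcal P(X)\big|\le C|t|^{d+d^2}\exp(-cr^{-0.008}).$$
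Thus $|\E e^{\mathrm it\theta_N}|\le Cr^{d/10}$ in the range (\ref{freq}). The integral of $|\hat\psi|$ is at most $C$ over $\R$, and at most $Cr^{M/1000}$ outside that range. Fourier inversion completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Expansion}]
The functions $G_m$ and $G_*$ are bounded in $\lambda$, so we may assume that $\Delta$ is small. Put $r_0=\Delta^{6/5}$ and $\iota=1/(20s_0)$. Choose $\epsilon\in(\Delta^\iota/2,\Delta^\iota]$ such that $\epsilon/r_0$ is a power of two, and fix an integer $M\ge2000/\iota$. Suppose first that $\sqrt{|\lambda|}\le\eta\log(1/\Delta)$, where $\eta\in(0,\iota]$ will be chosen last.

By rescaling two fixed functions, choose smooth nondecreasing $f_-\le\chi\le f_+$ that equal $\chi$ outside $[k\pi-r_0,k\pi+r_0]$. Let $f$ be either of them. Let $\varphi$ be smooth and supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,M+1$. Put $\varphi_r=r^{-1}\varphi(\cdot/r)$ and $g=f*\varphi_\epsilon$. Then
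$$f-g=(f-f*\varphi_{r_0})+\sum_{r=r_0,2r_0,\dots,\epsilon/2}f*(\varphi_r-\varphi_{2r}).$$
The term with index $r$ is supported within $3r$ of $k\pi$. Its Fourier transform has modulus
$$|\widehat{f'}(t)|\,|\hat\varphi(rt)-\hat\varphi(2rt)|/|t|\le Cr\min\{|rt|,|rt|^{-1}\}^{M+1}.$$
The first term satisfies the same conditions with $r=r_0$, because $\widehat{f'}(t)$ decays rapidly in $r_0t$. Lemma \ref{Layer} now gives
$$|\E f(\theta_N)-\E g(\theta_N)|\le C\epsilon^{M/1000}\le C\Delta^2 .$$

Since $\|g\|_{C^{s_0}}\le C\Delta^{-1/20}$, Lemma \ref{Smooth} shows that $\E g(\theta_N)$ equals $(S_TU_+g)(0)+I[\cA]g$ up to $C\Delta^{6/5}e^{C\sqrt{|\lambda|}}$. This functional of $g$ has a density $\varrho$ as in Lemma \ref{Density}. Replacing $g$ by $f$ changes it by at most $C\epsilon^M\|\varrho^{(M)}\|_{L^1}$. Replacing $f$ by $\chi$ changes it by at most $2r_0\|\varrho\|_{L^\infty}$. As $f_-\le\chi\le f_+$, formula (\ref{value}) yields
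$$\Big|\PP(\theta_N\ge k\pi)-F-\sum_{m=1}^6\frac{\delta_m}{m!}G_m-h^2G_*\Big|\le C\Delta^{6/5}e^{C\sqrt{|\lambda|}}.$$
Here $C$ does not depend on $\eta$. For $C\eta\le1/30$ the right side is at most $C\Delta^{7/6}$.

If $\sqrt{|\lambda|}>\eta\log(1/\Delta)$, the left side is $O(\Delta^2)$ by Lemmas \ref{Bounds}(c) and \ref{Terms}. The theorem now follows from (\ref{phase}).
\end{proof}

For the lower bound we must exclude cancellation among the terms of the expansion. We do so in the left tail. Put
\begin{equation}\label{mu}
\mu(a)=\sqrt{2\pi}\int_0^\infty v^{-1/2}e^{2av-v^3/6}\,dv\sim\frac{\pi}{\sqrt a}\exp\Big(\frac83a^{3/2}\Big),\qquad a\to\infty,
\end{equation}
where the asymptotics come from Laplace's method. This is the reciprocal of the integrated density of states of Frisch and Lloyd \cite{FL} at energy $-a$. The next proof uses McKean's description of the eigenvalues by explosion times \cite{McKean}, and the classical product formula for diffusion hitting times (see Kent \cite{Kent}).

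\begin{lemma}\label{Tail}
Let $\Psi(T)=T^k/k!$. For every $j\ge0$ and $T>0$,
$$\mu(a)^k\,\partial_T^jF(-a,T)\to\Psi^{(j)}(T)\qquad\text{as }a\to\infty .$$
\end{lemma}

\begin{proof}
For $\lambda=-a$, the process $\cot\Theta_t$ has generator $\frac12\partial_z^2-W'\partial_z$, where $W(z)=z^3/3-az$. It runs from $+\infty$ to $-\infty$ and then restarts. Hence $F(-a,T)=\PP(\tau_1+\dots+\tau_k\le T)$, where the $\tau_i$ are independent copies of the passage time $\tau$.

Let $s(x)=2\int_{-\infty}^xe^{2W}$ and $\nu(dy)=e^{-2W(y)}dy$. The kernel $s(x\wedge y)$ is positive semidefinite on $L^2(\nu)$, and its trace is
$$\int s\,d\nu=2\iint_{x<y}e^{2W(x)-2W(y)}\,dx\,dy=\mu(a),$$
as one sees by putting $v=y-x$. Let $x_0\ge x_1\ge\dots\ge0$ be its eigenvalues. For $\zeta>0$, the equation
$$w(x)=1+\zeta\int_x^\infty(s(y)-s(x))\,w(y)\,\nu(dy)$$
is solved by iteration, and $1\le w\le e^{\zeta\mu(a)}$. The solution satisfies $\frac12w''-W'w'=\zeta w$ and $w(+\infty)=1$. Optional stopping gives $\E e^{-\zeta\tau}=1/w(-\infty)$. For $-\infty=y_0<y_1<\dots<y_m$ we have
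$$\det[s(y_i\wedge y_l)]_{i,l=1}^m=\prod_{i=1}^m(s(y_i)-s(y_{i-1})).$$
So the series for $w(-\infty)$ is the Fredholm series of the kernel, and
\begin{equation}\label{product}
\E e^{-\zeta\tau}=\prod_{i\ge0}(1+\zeta x_i)^{-1}.
\end{equation}

We claim that $\omega:=\sum_{i\ge1}x_i\to0$. The kernel
$$s(x\wedge y)-s(x\wedge\sqrt a)\,s(y\wedge\sqrt a)/s(\sqrt a)$$
is the covariance of a pinned Brownian motion, so it is positive semidefinite. It differs from $s(x\wedge y)$ by rank one, so its trace is at least $\omega$. Its diagonal is at most $s(y)$ for $y<-\sqrt a$, and at most $|s(y)-s(\sqrt a)|$ for $y\ge-\sqrt a$. Now $W$ decreases on $[-\sqrt a,\sqrt a]$ and increases elsewhere. Therefore
$$\omega\le2\iint_{\R^2}\exp\Big(-2\Big|\int_y^x|z^2-a|\,dz\Big|\Big)dx\,dy .$$
The mean of the absolute value of a quadratic polynomial on an interval is comparable to its maximum there. So the inner integral has absolute value at least $cv\max\{|y^2-a|,v\sqrt a\}$, where $v=|x-y|$. This proves the claim, since
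$$\omega\le C\int_\R\min\{a^{-1/4},|y^2-a|^{-1}\}\,dy=O(a^{-1/2}\log a).$$
In particular $x_0/\mu(a)\to1$.

By (\ref{product}) and Laplace inversion along $\mathrm{Re}\,\zeta=1$,
$$\mu(a)^kF(-a,T)=\frac1{2\pi\mathrm i}\int\frac{e^{\zeta T}}{\zeta}\Big(\frac{\mu(a)}{1+\zeta x_0}\Big)^k\prod_{i\ge1}(1+\zeta x_i)^{-k}\,d\zeta .$$
For $|\arg z|\le3\pi/4$ we have $|1+z|\ge\max\{1,|z|\}/\sqrt2$. Together with $|1+z|\ge1+\mathrm{Re}\,z$, this also gives $|1+z|\ge e^{-2(\mathrm{Re}\,z)^-}$. So, for large $a$, the integrand is bounded by $C|\zeta|^{-k-1}e^{T\,\mathrm{Re}\,\zeta/2}$ when $\mathrm{Re}\,\zeta\le1$ and $|\arg\zeta|\le3\pi/4$. We may therefore move the contour to the two rays $1+e^{\pm3\pi\mathrm i/4}[0,\infty)$ and differentiate $j$ times in $T$. By dominated convergence, the result tends to
$$\frac1{2\pi\mathrm i}\int\zeta^{j-k-1}e^{\zeta T}\,d\zeta=\Psi^{(j)}(T),$$
where the integral is over those rays.
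\end{proof}

\begin{lemma}\label{Indep}
For every $k\ge1$ and $T>0$, the eight functions $G_1,\dots,G_6$, $\lambda G_1$, $G_*$ of $\lambda$ are linearly independent.
\end{lemma}

\begin{proof}
By (\ref{Gstar}) and (\ref{G3}),
$$R:=12G_*+\tfrac7{32}G_3=\tfrac12\lambda T\partial_TF-\tfrac{15}{16}\partial_TG_1 .$$
In view of (\ref{G2}), it suffices to show that $G_1,\dots,G_6$, $T\partial_TF$ and $R$ are independent.

Write $f\simeq ca^s$, with $c$ any real number, if
$$\mu(a)^ka^{-s}f\Big(-a+\frac y{4k\sqrt a}\Big)\to c\,e^y\qquad(a\to\infty)$$
as distributions in $y\in\R$. By (\ref{mu}), the $k$-th power of $\mu(a)/\mu(a-y/(4k\sqrt a))$ tends to $e^y$ locally uniformly. So Lemma \ref{Tail} gives $\partial_T^jF\simeq\Psi^{(j)}(T)a^0$ for every $j$.

If $f\simeq ca^s$, then $\partial_\lambda f\simeq4kc\,a^{s+1/2}$ and $\lambda f\simeq-c\,a^{s+1}$. Induction in (\ref{G2}) and (\ref{Gm}) now gives, for all $j$,
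$$\partial_T^jG_m\simeq c_m\Psi^{(j)}(T)\,a^{m-1/2},\qquad c_1=-4k,\quad c_{m+1}=-\frac{4m}{2m+1}c_m .$$
Also
$$T\partial_TF\simeq k\Psi(T)\,a^0,\qquad R\simeq-\tfrac k2\Psi(T)\,a^1 .$$
The eight functions thus have nonzero coefficients and the distinct exponents $\frac12,\frac32,\dots,\frac{11}2,0,1$. In a nontrivial linear combination, the term with the largest exponent cannot be cancelled.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Put $\epsilon=\Delta+|b-1|$. The distribution function of $b\lambda_k^{(n)}$ is $F_n(\lambda/b)$. The functions in Lemma \ref{Indep} are continuous and vanish at infinity. So Theorem \ref{Expansion} gives, as $\epsilon\to0$,
$$F_n(\lambda/b)-F(\lambda,T)=(b-1)\lambda G_1+\sum_{m=1}^6\frac{\delta_m}{m!}G_m+h^2G_*+o(\epsilon),$$
uniformly in $\lambda$ and in the law of $\xi$. By Lemma \ref{Indep} and the equivalence of norms on $\R^8$, the supremum norm of this combination is comparable to $|b-1|+\sum_{m\le6}|\delta_m|+h^2$, and hence to $\epsilon$. This proves both bounds when $\epsilon\le\epsilon_0$, for some $\epsilon_0>0$.

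For $\epsilon>\epsilon_0$ the upper bound is trivial. Suppose that the lower bound fails for every $c$ and $n_0$. Then there is a sequence of sizes $n\to\infty$, laws and factors $b$, with $\epsilon>\epsilon_0$ and $d(b\lambda_k^{(n)},\lambda_k)\to0$. Passing to a subsequence, we assume $b\to b_\infty$ and $\mathrm{Var}\,\xi\to\sigma^2$. Write $\lambda_k^{(n)}=\delta_1+\tilde\lambda$, where $\tilde\lambda$ is the eigenvalue built from the centered variables $\xi_j-\E\xi$.

If $\sigma=0$, then Kolmogorov's maximal inequality and (\ref{form}) show that $\tilde\lambda\to(k\pi/T)^2$ in probability. So $b\lambda_k^{(n)}$ concentrates around a deterministic sequence. This is impossible, since $F$ is continuous.

If $\sigma>0$, the centered matrix is $\sigma^{4/3}$ times the matrix with length $T'=\sigma^{2/3}T$ and variables $(\xi_j-\E\xi)/\sigma$. Theorem \ref{Expansion}, applied with length $T'$, shows that the distribution function of $\sigma^{-4/3}\tilde\lambda$ tends to $F(\cdot,T')$. Hence $\delta_1$ is bounded, and we may assume $b\delta_1\to s$. With $b_1=b_\infty\sigma^{4/3}$ we obtain
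$$F(-a,T)=F\big(-(a+s)/b_1,\,T'\big)\qquad\text{for all }a .$$
By Lemma \ref{Tail} and (\ref{mu}), for every length $T$,
$$\log F(-a,T)=-\frac{8k}3a^{3/2}+k\log\frac{T\sqrt a}\pi-\log k!+o(1).$$
Comparing in turn the terms of orders $a^{3/2}$, $a^{1/2}$ and $1$, we get $b_1=1$, $s=0$ and $T'=T$. Thus $\sigma=1$, $b\to1$ and $\delta_1\to0$. It follows that $\epsilon\to0$, a contradiction.
\end{proof}

\subsection{A faster matrix}

We end with an example showing that the barrier can be passed with the same $n$ Gaussian variables, if the deterministic part of the matrix is changed. Numerov's classical scheme replaces $D_n$ by $D_n(1-h^2D_n/12)^{-1}$. For white noise we must also subtract a constant.

\begin{theorem}
Fix $k$ and $T$, and let the $\xi_j$ be independent standard normal variables. The $k$-th smallest eigenvalue $\hat\lambda_k^{(n)}$ of
$$\hat H_n=D_n\Big(1-\frac{h^2}{12}D_n\Big)^{-1}-\frac h{12}+h^{-1/2}\diag(\xi_1,\dots,\xi_n)$$
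satisfies $d(\hat\lambda_k^{(n)},\lambda_k)=O(n^{-9/4})$.
\end{theorem}

\begin{proof}
By Lemma \ref{Bounds}(c) and monotonicity, it suffices to compare the distribution functions for $|\lambda|\le\log^2n$. We may replace $\sqrt h\xi_j$ by its truncation $X_j$, at an exponentially small cost. Put
$$x_j=X_j-h\lambda-\frac{h^2}{12},\qquad \hat X_j=h\lambda+\frac{x_j}{1-hx_j/12}.$$
For large $n$, the matrices $E_1=1-h^2D_n/12$ and $E_2=1-h\,\diag(x_j)/12$ are positive definite, and
$$E_1^{-1}-E_2=\frac{h^2}{12}(\hat H_n-\lambda),\qquad E_2^{-1}-E_1=\frac{h^2}{12}\big(D_n+h^{-1}\diag(\hat X_j)-\lambda\big).$$
These two matrices are congruent to $1-E_1^{1/2}E_2E_1^{1/2}$ and $1-E_2^{1/2}E_1E_2^{1/2}$, which have the same spectrum. By Sylvester's law of inertia, $\PP(\hat\lambda_k^{(n)}\le\lambda)$ is the value at $\lambda$ of the function $F_n$ built from the i.i.d.\ variables $\hat X_j/\sqrt h$. Their law depends on $\lambda$, which is harmless because Theorem \ref{Expansion} is uniform in the law.

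In every $L^p$ with $p<\infty$, uniformly for $|\lambda|\le\log^2n$,
$$\hat X_j=X_j+\frac h{12}(X_j^2-h)-\frac{h^2\lambda}6X_j+\frac{h^3\lambda^2}{12}+O(h^{7/2}).$$
So $\hat X_j/\sqrt h$ has bounded seventh moment. Up to $O(h^{5/2})$, its parameters (\ref{delta}) are
$$\delta_1=\frac{h^2\lambda^2}{12},\qquad\delta_2=-\frac{h^2\lambda}3,\qquad\delta_3=\frac{h^2}2,\qquad\delta_4=\delta_5=\delta_6=0 .$$
At the point $\lambda$ this gives
$$\sum_{m=1}^6\frac{\delta_m}{m!}G_m=\frac{h^2}{12}\big(\lambda^2G_1-2\lambda G_2+G_3\big)+O(h^{5/2})=-h^2G_*+O(h^{5/2}).$$
The correction terms in Theorem \ref{Expansion} therefore cancel. Since $\Delta=O(h^2\log^4n)$, the remaining error is $O(h^{7/3}\log^5n)=O(n^{-9/4})$.
\end{proof}

We do not claim that the exponent $9/4$ is optimal. We also leave open whether the lower bound of order $n^{-2}$ holds for i.i.d.\ entries with no moment assumption.

\end{document}
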